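# Lopsided Compression: Sharp Coreset Trade-offs for Kernel Two-sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Compress Then Test (CTT) compares two $n$-point samples by reducing each to a coreset and evaluating a kernel between the coresets. Under tail or spectral assumptions, about $\sqrt n$ points per coreset preserve the optimal $n^{-1/2}$ detection boundary in maximum mean discrepancy (MMD). Without such assumptions, existing guarantees require coresets of linear size. We determine how small the coresets can be in general. For sizes $a\le b$ and unlimited within-sample computation, the minimax separation over bounded kernels is $n^{-1/2}+a^{-1}+(ab^2)^{-1/4}$, up to a factor $\log^{1/4}n$. The lower bound already holds for the Gaussian kernel. The cheapest design is therefore lopsided: coresets of sizes $\sqrt n$ and $n^{3/4}$ give an exact, rate-optimal test from $n^{5/4}$ cross-sample kernel evaluations, whereas equal sizes need about $n^{4/3}$. For estimating the MMD, we prove that lopsided coresets are optimal up to constants among all adaptive algorithms: $T$ cross-sample evaluations yield minimax error $\Theta(n^{-1/2}+T^{-2/5})$.

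## 1 Introduction

The MMD test of Gretton et al. (2012) detects a separation of order $n^{-1/2}$ using order $n^2$ kernel evaluations. Domingo-Enrich, Dwivedi, and Mackey (2023) showed that one can first compress each sample to roughly $\sqrt n$ points, provided the kernel is regular and the distributions are subexponential on a space of fixed dimension. Carrell et al. (2025) replaced these conditions with eigenvalue decay of the kernel matrix. Both analyses require each coreset to approximate its own sample within MMD $n^{-1/2}$. In the worst case this takes $\Omega(n)$ points, and the guarantees revert to quadratic cost.

Our first contribution, **Lopsided CTT**, removes that requirement. It subtracts two known compression errors from the squared MMD between the coresets, and it compresses the two samples by very different amounts. In Sec. 3 we prove that coresets of sizes $\sqrt n$ and $n^{3/4}$ retain the $n^{-1/2}$ boundary for every bounded kernel and every pair of distributions. Other fast tests with optimal power rely on additional structure: translation invariance and distributional conditions (Choi and Kim, 2024), spectral decay (Chatalic et al., 2025), or product kernels in dimension $o(\log n/\log\log n)$ (Choi, Pandey, and Sarkar, 2026).

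Our main contributions are two lower bounds, given in Sec. 4. The first shows that these coreset sizes cannot be improved by any choice of weights, side information, statistic, or calibration computed from kernel values. The second drops the coreset structure. Any algorithm that estimates the MMD at the $n^{-1/2}$ rate needs $\Omega(n^{5/4})$ cross-sample evaluations, even if it chooses them adaptively and receives all within-sample evaluations for free.

Earlier lower bounds concern specific block and incomplete statistics (Domingo-Enrich et al., 2023, Prop. 2), the approximation of a single sample (Phillips and Tai, 2020), or sampling error alone (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026). Kernel query lower bounds are also known for learning and clustering, in models that charge for every entry (Cesa-Bianchi et al., 2015; Fernández et al., 2019). We know of no earlier bound that limits all ways of comparing separately preprocessed samples.

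## 2 Kernel Testing after Separate Preprocessing

We observe independent i.i.d. samples $\mathbb X=(X_i)_{i=1}^n$ from $\mathbb P$ and $\mathbb Y=(Y_j)_{j=1}^n$ from $\mathbb Q$. Throughout, $\mathbf k(x,y)=\langle\phi(x),\phi(y)\rangle$ for a measurable map $\phi$ into the unit ball of a separable Hilbert space. We write $\mu_{\mathbb P}=\mathbb E\phi(X_1)$ and $\mathrm{MMD}(\mathbb P,\mathbb Q)=\|\mu_{\mathbb P}-\mu_{\mathbb Q}\|$, and we identify a point sequence with its empirical distribution. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever $\mathbb P=\mathbb Q$.

**Cross evaluations.** We make the compression stage free and charge only for the comparison.

**Definition 1 (Procedures and budgets).** A *procedure* is a randomized algorithm that sees the data only through kernel values. It receives the matrices $(\mathbf k(X_i,X_{i'}))$ and $(\mathbf k(Y_j,Y_{j'}))$ and may then request *cross evaluations* $\mathbf k(X_i,Y_j)$ adaptively. It has *budget* $(a,b,T)$ if it always makes at most $T$ requests, involving at most $a$ indices $i$ and at most $b$ indices $j$.

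Without loss of generality, $1\le a\le b\le n$ and $1\le T\le ab$. This accounting suits a library of datasets that are compressed once and compared many times. It also suits two data owners for whom joint computation is the expensive step.

**Coreset tests.** A *coreset test* with sizes $(a,b)$ has budget $(a,b,ab)$. It may weight its points arbitrarily and use any function of the two within-sample matrices. CTT with auxiliary kernel $\mathbf k$, compression level $\mathfrak g$, and $s$ bins is a coreset test with $a=b=2^{\mathfrak g}\sqrt{sn/2}$. Methods that operate on coordinates, such as random Fourier features, lie outside Def. 1.

## 3 Lopsided Compress Then Test

Sec. 3.1 constructs an MMD estimate from unequal coresets, and Sec. 3.2 turns it into an exact test.

### 3.1 MMD compression with LopsidedMMD

Let $\mathrm{Thin}(\mathbb X,a)$ repeatedly halve $\mathbb X$ with the Gram–Schmidt walk of Bansal et al. (2018) until $a$ points remain. This polynomial-time routine, specified in App. A, is a variant of GS-Thin (Carrell et al., 2025). From independent runs $\hat{\mathbb X}=\mathrm{Thin}(\mathbb X,a)$ and $\hat{\mathbb Y}=\mathrm{Thin}(\mathbb Y,b)$, we form the **LopsidedMMD** estimate

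$$
M=\Big(\mathrm{MMD}^2(\hat{\mathbb X},\hat{\mathbb Y})-\mathrm{MMD}^2(\hat{\mathbb X},\mathbb X)-\mathrm{MMD}^2(\hat{\mathbb Y},\mathbb Y)\Big)_+^{1/2}.\tag{1}
$$

Each subtracted term involves only one sample, so (1) uses $ab$ cross evaluations.

**Lemma 1 (Quality of LopsidedMMD).** *Let $a\le b\le m$ be powers of two. For any fixed sequences $\mathbb X,\mathbb Y$ of length $m$,*

$$
\big(\mathbb E|M-\mathrm{MMD}(\mathbb X,\mathbb Y)|^2\big)^{1/2}\le \frac{30}{a}+\frac{17}{(ab^2)^{1/4}}.
$$

*For i.i.d. samples, the same bound plus $\sqrt{2/m}$ holds with $\mathrm{MMD}(\mathbb P,\mathbb Q)$ as the target.*

The proof in App. A uses the fact that thinning has a small, dimension-free error in each fixed direction (Dwivedi and Mackey, 2022). After the correction in (1), the only quadratic error left is the inner product of the two compression errors. Hence the large coreset needs to be accurate along the error of the small one, but neither error needs to be small in norm.

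**Remark 1 (Coarse coresets suffice).** If the features $\phi(X_i)$ are orthonormal, every $\sqrt n$-point coreset is at MMD of order $n^{-1/4}$ from its sample. With $b=n^{3/4}$, the estimate (1) nevertheless has error $O(n^{-1/2})$.

### 3.2 Lopsided CTT

Coresets of different sizes are not exchangeable, so we cannot permute them as CTT does. Instead, Alg. 1 ranks $\mathbb X$ against decoys drawn from $\mathbb Y$. Write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$, and assume $n\ge\lceil1/\alpha\rceil$.

> **Algorithm 1: Lopsided CTT**
>
> **Input:** samples $(\mathbb X,\mathbb Y)$, sizes $a\le b$, level $\alpha\in(0,1)$.
>
> 1. Set $\mathcal B=\lceil1/\alpha\rceil-1$, $m=\lfloor n/(\mathcal B+1)\rfloor_2$, $a'=\lfloor a\wedge m\rfloor_2$, and $b'=\lfloor b\wedge m\rfloor_2$.
> 2. Let $\mathbb Z_0$ be the first $m$ points of $\mathbb X$. Let $\mathbb Z_1,\dots,\mathbb Z_{\mathcal B},\mathbb Z_{\rm ref}$ be consecutive $m$-point blocks of $\mathbb Y$.
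> 3. Independently thin $\mathbb Z_0,\dots,\mathbb Z_{\mathcal B}$ to $a'$ points each and $\mathbb Z_{\rm ref}$ to $b'$ points.
> 4. For $j=0,\dots,\mathcal B$, let $M_j$ be the estimate (1) for $(\mathbb Z_j,\mathbb Z_{\rm ref})$.
> 5. Let $R$ be the ascending rank of $M_0$ among the $M_j$, with random tie-breaking. Reject with probability $\min\{1,(R-(1-\alpha)(\mathcal B+1))_+\}$.

Only $M_0$ requires cross evaluations, so this is a coreset test with sizes $(a,b)$. The last step is the randomized rule of Hoeffding (1952), which CTT also uses. App. B proves the following guarantee.

**Theorem 1 (Lopsided CTT exactness and power).** *Alg. 1 rejects with probability exactly $\alpha$ whenever $\mathbb P=\mathbb Q$. It has power at least $1-\beta$ whenever*

$$
\mathrm{MMD}(\mathbb P,\mathbb Q)\ge C_{\alpha,\beta}\Big(\frac1{\sqrt n}+\frac1a+\frac1{(ab^2)^{1/4}}\Big),
$$

*where $C_{\alpha,\beta}$ depends only on $(\alpha,\beta)$.*

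Taking $a\asymp\sqrt n$ and $b\asymp n^{3/4}$ gives the $n^{-1/2}$ boundary. Tab. 1 compares this choice with the alternatives.

| Test | Separation, in addition to $n^{-1/2}$ | $T$ needed for $n^{-1/2}$ |
|---|---|---|
| Block and incomplete MMD | $T^{-1/4}$ | $n^2$ |
| CTT, earlier worst-case guarantees | $T^{-1/4}$ | $n^2$ |
| Best equal-size coreset test (Thms. 1, 2) | $T^{-3/8}$ | $n^{4/3}$ |
| **Lopsided CTT** (Thms. 1, 2) | $T^{-2/5}$ | $n^{5/4}$ |

**Table 1: Worst-case MMD separation vs. cross evaluations $T$**, up to logarithmic factors. The last row uses $a\asymp T^{2/5}$ and $b\asymp T^{3/5}$.

## 4 Lower Bounds

### 4.1 Optimality among coreset tests

Our first lower bound, proved in App. D, shows that all three terms of Thm. 1 are necessary.

**Theorem 2 (Power upper bound for coreset tests).** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. There are $c,C>0$, depending only on $(\alpha,\beta)$, with the following property. Let $\mathbf k(x,y)=e^{-\|x-y\|^2/2}$ on the unit sphere of $\mathbb R^d$, where $d\ge Cb\log(en/b)$. Then every level-$\alpha$ procedure with budget $(a,b,T)$ has power less than $1-\beta$ against some pair with*

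$$
\mathrm{MMD}(\mathbb P,\mathbb Q)\ge c\Big(\frac1{\sqrt n}+\frac1a+\frac1{(bT\log(en/b))^{1/4}}\Big).
$$

Setting $T=ab$ and using $ab=\sqrt a\cdot\sqrt{ab^2}$ gives the following consequence.

**Corollary 1 (Optimal coreset sizes).** *A coreset test can detect separation $O(n^{-1/2})$ uniformly over bounded kernels if $a=\Omega(\sqrt n)$ and $ab^2=\Omega(n^2)$. Conversely, any coreset test that does so satisfies*

$$
a=\Omega(\sqrt n),\qquad ab^2=\Omega\Big(\frac{n^2}{\log n}\Big),\qquad ab=\Omega\Big(\frac{n^{5/4}}{\sqrt{\log n}}\Big).
$$

*If also $ab\le n^{5/4+o(1)}$, then $a=n^{1/2+o(1)}$ and $b=n^{3/4+o(1)}$.*

Thus one sample can always be compressed to the $\sqrt n$ size used by CTT, but in general both cannot. If both coresets have $n^{1/2+o(1)}$ points, the test misses separations of order $n^{-3/8-o(1)}$ in dimension $n^{1/2+o(1)}$. This happens for compactly supported data and the Gaussian kernel, so no improved compressor within Def. 1 can make the near-linear CTT guarantee dimension-free.

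### 4.2 Optimality among all procedures

A procedure might instead keep all $n$ points and read a sparse, adaptively chosen set of cross evaluations. Our second lower bound, proved in App. E, shows that this does not help to tell a small MMD from a large one.

**Theorem 3 (Power upper bound for tolerant tests).** *Let $\delta\in(0,1)$ and $n,T\ge1$. There is $\varepsilon\ge\delta^{3/2}T^{-2/5}/250$ with the following property. Suppose a procedure makes at most $T$ cross evaluations and rejects with probability at most $\alpha$ for every $(\mathbf k,\mathbb P,\mathbb Q)$ with $\mathrm{MMD}(\mathbb P,\mathbb Q)\le\sqrt\delta\,\varepsilon$. Then it has power at most $\alpha+4\sqrt\delta$ for some $(\mathbf k,\mathbb P,\mathbb Q)$ with $\mathrm{MMD}(\mathbb P,\mathbb Q)\ge\varepsilon$.*

The hard kernel has two layers of noise. Of order $\varepsilon^{-3/2}$ evaluations in a row are needed to cancel the first layer. Of order $\varepsilon^{-1}$ such rows are needed to cancel the second. The two costs multiply, and they coincide with the two coreset sizes of LopsidedMMD.

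The power analysis of CTT rests on an MMD estimation guarantee (Domingo-Enrich et al., 2023, Lem. 1). Thm. 3 identifies the cost of such a guarantee up to constants.

**Corollary 2 (Minimax MMD estimation).** *For all $n,T\ge1$, with the infimum taken over procedures making at most $T$ cross evaluations,*

$$
\inf_{\hat M}\ \sup_{\mathbf k,\mathbb P,\mathbb Q}\ \big(\mathbb E|\hat M-\mathrm{MMD}(\mathbb P,\mathbb Q)|^2\big)^{1/2}\asymp n^{-1/2}+T^{-2/5},
$$

*with universal constants. In particular, $\Theta(n^{5/4})$ cross evaluations are necessary and sufficient for error $O(n^{-1/2})$.*

## 5 Connections and Conclusions

We have identified the coreset sizes that preserve the MMD detection boundary and the number of cross evaluations needed to estimate the MMD. In both problems the optimal design treats the samples unequally. These results concern the comparison stage. Our compression stage takes polynomial time and is not claimed to be subquadratic.

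Two gaps remain. The first is the logarithm in Thm. 2. The second concerns tests that control their level only under $\mathbb P=\mathbb Q$, retain many more than $n^{3/4}$ points, and read a sparse set of cross evaluations. For these, Thm. 2 gives $T=\Omega(n^2/(b\log(en/b)))$, which falls to $\Omega(n)$ at $b=n$, and Thm. 3 does not apply. We do not know whether such a test can beat $n^{5/4}$.

## A Proof of Lem. 1: Quality of LopsidedMMD

We use the following result (Bansal et al., 2018, Thm. 1.3 of the arXiv version). Given vectors $w_i$ of norm at most one, the Gram–Schmidt walk returns in polynomial time random signs $z_i$ satisfying

$$
\mathbb E\exp\Big\langle h,\sum_iz_iw_i\Big\rangle\le e^{20\|h\|^2}\quad\text{for all }h.
$$

In particular, $\sum_iz_iw_i$ has mean zero and covariance at most $40I$.

**Halving.** Given $x_1,\dots,x_{2N}$, set $v_i=(\phi(x_{2i-1})-\phi(x_{2i}))/2$ and $w_i=(v_i,e_i)/\sqrt2$, where $(e_i)$ is the standard basis of $\mathbb R^N$. This augmentation follows Harshaw et al. (2024). Run the walk on the $w_i$, using coordinates obtained from their Gram matrix. Keep $x_{2i-1}$ if $z_i=1$ and $x_{2i}$ otherwise.

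The mean embedding changes by $\zeta=N^{-1}\sum_iz_iv_i$. The two blocks of $w_i$ give $\mathbb Ez=0$, $\mathrm{Cov}(z)\preceq80I$, and $\mathrm{Cov}(\sum_iz_iv_i)\preceq80I$. Hence

$$
\mathbb E\zeta=0,\qquad \mathbb E\langle\zeta,h\rangle^2\le\frac{80\|h\|^2}{N^2},\qquad\mathbb E\|\zeta\|^2\le\frac{80}{N^2}\sum_i\|v_i\|^2\le\frac{80}N.
$$

**Thinning.** $\mathrm{Thin}(\mathbb X,a)$ applies this step with $N=m/2,m/4,\dots,a$. The increments are martingale differences, so $e=\mu_{\hat{\mathbb X}}-\mu_{\mathbb X}$ satisfies

$$
\mathbb Ee=0,\qquad\mathbb E\langle e,h\rangle^2\le\frac{107\|h\|^2}{a^2},\qquad\mathbb E\|e\|^2\le\frac{160}a.\tag{2}
$$

The independent error $f=\mu_{\hat{\mathbb Y}}-\mu_{\mathbb Y}$ satisfies (2) with $b$ in place of $a$.

**The estimate.** Put $\Delta=\mu_{\mathbb X}-\mu_{\mathbb Y}$. The expression inside (1) equals

$$
\|\Delta+e-f\|^2-\|e\|^2-\|f\|^2=\|\Delta\|^2+L+V,
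$$

where $L=2\langle\Delta,e-f\rangle$ and $V=-2\langle e,f\rangle$. By (2), conditioning on $e$ for the second bound,

$$
\mathbb EL^2\le\frac{856\|\Delta\|^2}{a^2},\qquad\mathbb EV^2\le\frac{4\cdot107}{b^2}\cdot\frac{160}a\le\frac{17^4}{ab^2}.
$$

Since $|\sqrt{x_+}-\sqrt{y_+}|\le\sqrt{|x-y|}$, and $|\sqrt{x_+}-y|\le|x-y^2|/y$ for $y>0$,

$$
\big|M-\|\Delta\|\big|\le\frac{|L|}{\|\Delta\|}+\sqrt{|V|}.
$$

The first term is omitted if $\Delta=0$. Minkowski's inequality gives the first claim. The second follows from $\mathbb E\|\Delta-(\mu_{\mathbb P}-\mu_{\mathbb Q})\|^2\le2/m$. ∎

## B Proof of Thm. 1: Lopsided CTT exactness and power

If $\mathbb P=\mathbb Q$, then $M_0,\dots,M_{\mathcal B}$ are i.i.d. given $\mathbb Z_{\rm ref}$ and its coreset. So $R$ is uniform on $\{1,\dots,\mathcal B+1\}$. For $0\le x\le\mathcal B+1$ we have $\sum_{i=1}^{\mathcal B+1}\min\{1,(i-x)_+\}=\mathcal B+1-x$. Taking $x=(1-\alpha)(\mathcal B+1)$ shows that the size is $\alpha$.

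Now let $\rho=\mathrm{MMD}(\mathbb P,\mathbb Q)>0$. If $M_0>\rho/2$ and $M_j<\rho/2$ for all $j\ge1$, then $R=\mathcal B+1$. The test then rejects, because $\alpha(\mathcal B+1)\ge1$. By Lem. 1, Markov's inequality, and a union bound, this event fails with probability at most

$$
\frac{4(\mathcal B+1)}{\rho^2}\Big(\sqrt{\frac2m}+\frac{30}{a'}+\frac{17}{(a'b'^2)^{1/4}}\Big)^2.
$$

Each of $m/n$, $a'/a$, and $b'/b$ is at least $1/(2\mathcal B+2)$. The display is therefore at most $\beta$ when $C_{\alpha,\beta}$ is large enough. ∎

## C A Lemma on Adaptive Evaluations

Both lower bounds use Le Cam's method with Hellinger affinity. The next lemma reduces adaptive evaluations to a pointwise inequality for each fixed set of entries. We treat procedures as defined for all real answers, halting them if they would exceed their budget.

**Lemma 2 (Adaptive reading of a shifted matrix).** *Let $Z$ be a random matrix, $\mathcal E$ an event, $\tau>0$, and $\delta\in(0,1)$. Consider a deterministic algorithm that adaptively reads exactly $T$ distinct entries of its input. Suppose that, for every set $S$ it can read, $Z_S$ has a density $f_S$ with respect to Lebesgue measure on a subspace of $\mathbb R^S$ containing the all-ones vector $\mathbf 1$. Suppose also that, almost everywhere,*

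$$
\sqrt{f_S(z+\tau\mathbf 1)f_S(z-\tau\mathbf 1)}\ge(1-\delta)f_S^{\mathcal E}(z),\tag{3}
$$

*where $f_S^{\mathcal E}$ is the density of $\Pr[\mathcal E,\,Z_S\in\cdot\,]$. Then the transcripts on inputs $Z\pm\tau\mathbf 1\mathbf 1^\top$ are within total variation distance $\sqrt{2\delta+2\Pr[\mathcal E^c]}$.*

*Proof.* A transcript is an ordered list $S$ of entries together with the answers $z$. Let $A_S$ be the set of answer sequences that lead the algorithm to read $S$. By induction on the requests, the run on a matrix $Z'$ reads $S$ exactly when $Z'_S\in A_S$. The two transcripts therefore have densities $\mathbb I[z\in A_S]f_S(z\mp\tau\mathbf 1)$. By (3), their affinity satisfies

$$
\mathsf A\ge(1-\delta)\sum_S\Pr[\mathcal E,\,Z_S\in A_S]=(1-\delta)\Pr[\mathcal E],
$$

because the run on $Z$ reads exactly one list. Finally, $\mathrm{TV}^2\le1-\mathsf A^2\le2(1-\mathsf A)$. ∎

## D Proof of Thm. 2: Power upper bound for coreset tests

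Fix $\delta>0$ with $2\sqrt\delta<1-\alpha-\beta$. For each of the three terms, we give a null pair and a possibly random alternative whose rejection probabilities differ by at most $2\sqrt\delta$. This suffices, since the largest term is at least a third of the sum.

On the sphere, $\mathbf k(x,y)=e^{\langle x,y\rangle-1}$. For distributions on orthonormal vectors with mass functions $p$ and $p'$, this gives

$$
\mathrm{MMD}^2=(1-e^{-1})\|p-p'\|_2^2\ge\tfrac12\|p-p'\|_2^2.
$$

### D.1 The term $n^{-1/2}$

This is the standard two-point argument. On two orthonormal vectors, let $\mathbb P=(\frac12,\frac12)$. Compare $\mathbb Q=\mathbb P$ with $\mathbb Q=(\frac12+\gamma,\frac12-\gamma)$, where $\gamma=\delta/(2\sqrt n)$. The alternative has MMD at least $\gamma$. Its Kullback–Leibler divergence from the null is at most $4n\gamma^2$, so Pinsker's inequality bounds the total variation by $\delta$.

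### D.2 The term $1/a$

Let $h=\lceil a/\delta\rceil$ and take $2h$ orthonormal vectors. Let $\mathbb P$ put mass $2/(3h)$ on each of the first $h$ and $1/(3h)$ on each of the rest. Choose $u$ uniformly from the first group and $v$ uniformly from the second, and let $\pi$ exchange them. The alternative $\mathbb Q$ is the image of $\mathbb P$ under $\pi$, so its MMD is at least $1/(3h)$.

Draw $\mathbb X$ and $\mathbb Y$ from $\mathbb P$. Run the procedure with the same random seed on $(\mathbb X,\mathbb Y)$ and on $(\mathbb X,\pi\mathbb Y)$. The within-sample matrices agree, and so does every cross evaluation with $X_i\notin\{u,v\}$. The first run is independent of $(u,v)$ and uses at most $a$ points of $\mathbb X$. Hence the runs differ with probability at most $a/h\le\delta$.

### D.3 The term $(bT\log(en/b))^{-1/4}$

We use two known facts.

**(F1)** For $C_\delta$ large enough and $D=\lceil C_\delta b\log(en/b)\rceil>2b$, take $2n$ independent uniform unit vectors in $\mathbb R^D$. With probability at least $1-\delta$, every set of at most $2b$ of them has a Gram matrix with spectrum in $[\frac23,\frac43]$ (Vershynin, 2012, Thm. 5.65).

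**(F2)** If $D>a+b$, an $a\times b$ corner $N$ of a Haar orthogonal $D\times D$ matrix has density proportional to $\det(I-NN^\top)^{(D-a-b-1)/2}$ on $\{\|N\|_{\rm op}<1\}$ (Eaton, 1989, Ch. 7).

**The instance.** Let $\theta=\sqrt{\delta/(72DT)}\le\frac12$, and let $u_i,v_j$ be independent uniform unit vectors in $\mathbb R^D$. Set

$$
X_i=(\sqrt{1-\theta}\,u_i,\ \sqrt\theta),\qquad Y_j=(\sqrt{1-\theta}\,v_j,\ \pm\sqrt\theta),
$$

with one common sign for all $j$. The plus sign gives $\mathbb P=\mathbb Q$. For the minus sign, Jensen's inequality gives

$$
\mathrm{MMD}^2(\mathbb P,\mathbb Q)=2e^{-1}(e^\theta-e^{-\theta})\,\mathbb Ee^{(1-\theta)\langle u_1,v_1\rangle}\ge\theta,
$$

which is the required separation. The within-sample matrices do not depend on the sign. Each cross evaluation is a fixed injective function of $Z_{ij}\pm\tau$, where $Z_{ij}=\langle u_i,v_j\rangle$ and $\tau=\theta/(1-\theta)\le2\theta$.

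Let $\mathcal E$ be the event of (F1) for the vectors $u_i,v_j$. Write $v_j=Ov'_j$, where $O$ is Haar orthogonal, the $v'_j$ are uniform, and all are independent. Condition on $(u_i)$, $(v'_j)$, and the seed. The within-sample matrices are then fixed, and the procedure is a deterministic reader of $Z\pm\tau\mathbf 1\mathbf 1^\top$. Pad it to read exactly $T$ distinct entries inside an $a\times b$ rectangle.

**Verifying (3).** Fix $S$ and an $a\times b$ rectangle $I\times J\supseteq S$. Let $G_I$ and $G_J$ be the Gram matrices of $(u_i)_{i\in I}$ and $(v'_j)_{j\in J}$, which are almost surely invertible. By rotation invariance,

$$
N=G_I^{-1/2}Z_{I\times J}G_J^{-1/2}
$$

has the density $p$ of (F2). We may assume $G_I,G_J\succeq\frac23I$, since otherwise $f_S^{\mathcal E}=0$. On $\mathcal E$ we have $\|Z_{I\times J}\|_{\rm op}\le\frac13$ and hence $\|N\|_{\rm op}\le\frac12$. Adding $\tau$ to the entries in $S$ adds to $N$ a fixed matrix $E$ with $\|E\|_F\le\frac32\tau\sqrt T$.

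For any $N$ with $\|N\|_{\rm op}\le\frac12$, define

$$
H=\begin{pmatrix}I&N\\N^\top&I\end{pmatrix}\succeq\tfrac12I,\qquad\tilde E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad B=H^{-1/2}\tilde EH^{-1/2}.
$$

Then $\|B\|_F^2\le8\|E\|_F^2\le18\tau^2T\le\delta/D<1$. Thus $H\pm\tilde E\succ0$, so $N\pm E$ lie in the support of $p$. Moreover, $\det H=\det(I-NN^\top)$, and

$$
\frac{\det(H+\tilde E)\det(H-\tilde E)}{\det(H)^2}=\det(I-B^2)\ge1-\frac\delta D.
$$

Consequently,

$$
\sqrt{p(N+E)p(N-E)}\ge(1-\delta/D)^{D}\,p(N)\ge(1-\delta)\,p(N).
$$

Change variables linearly back to $Z_{I\times J}$ and integrate over the entries outside $S$. The Cauchy–Schwarz inequality then gives (3).

Apply Lem. 2 and average over the conditioning. By Jensen's inequality and (F1), the two rejection probabilities differ by at most $\sqrt{2\delta+2\delta}=2\sqrt\delta$. All three instances fit in dimension $\max\{2h,D+1\}\le Cb\log(en/b)$. ∎

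## E Proof of Thm. 3: Power upper bound for tolerant tests

Let $q$ be the smallest even integer with $q^5\ge16T$, so that $q\le4T^{1/5}$. Set

$$
g=q^2,\qquad r=q^3,\qquad\tau=\frac{\delta^3}{200q^4},\qquad\varepsilon=\sqrt\tau\ge\frac{\delta^{3/2}}{250\,T^{2/5}}.
$$

Partition $[r]$ into $g$ equal groups, with membership matrix $\Gamma\in\{0,1\}^{r\times g}$. Write $\Pi_j=I_j-\mathbf 1\mathbf 1^\top/j$.

Call $(\xi,\eta,W)\in\mathbb R^g\times\mathbb R^g\times\mathbb R^{r\times r}$ *centered* if $\xi$, $\eta$, and every row and column of $W$ sum to zero. For a centered triple, define

$$
Z(\xi,\eta,W)=\Gamma\xi\mathbf 1^\top+\mathbf 1\eta^\top\Gamma^\top+W.
$$

### E.1 A family of kernels

Let $\mathbb P$ and $\mathbb Q$ be uniform on two disjoint copies of $[r]$. For $\theta\in[0,1]$, consider the matrix on their union

$$
\mathbf k_\theta=\frac13\begin{pmatrix}K&C\\C^\top&K\end{pmatrix},\qquad K=\mathbf 1\mathbf 1^\top+\Gamma\Pi_g\Gamma^\top+\Pi_r,\qquad C=(1-\theta)\mathbf 1\mathbf 1^\top+Z.
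$$

**Lemma 3 (Validity of the kernels).** *If $\|\xi\|^2,\|\eta\|^2\le\theta$ and $\|W\|_{\rm op}\le1$, then $\mathbf k_\theta$ is positive semidefinite with diagonal at most one, and $\mathrm{MMD}^2(\mathbb P,\mathbb Q)=2\theta/3$.*

*Proof.* For $x,y\in\mathbb R^r$, put $\bar x=\mathbf 1^\top x$, $x'=\Pi_g\Gamma^\top x$, and $x''=\Pi_rx$, and likewise for $y$. The quadratic form of $3\mathbf k_\theta$ at $(x,y)$ is the sum of four terms:

$$
\begin{aligned}
\bar x^2+\bar y^2+2(1-\theta)\bar x\bar y&\ge\theta(\bar x^2+\bar y^2),\\
\|x'\|^2+2\bar y\langle\xi,x'\rangle&\ge-\theta\bar y^2,\\
\|y'\|^2+2\bar x\langle\eta,y'\rangle&\ge-\theta\bar x^2,\\
\|x''\|^2+\|y''\|^2+2x''^\top Wy''&\ge0.
\end{aligned}
$$

The sum is nonnegative. The diagonal of $K$ is at most 3. The entries of $K$ average to $1$ and those of $C$ average to $1-\theta$, which gives the MMD. ∎

### E.2 Hiding a constant on any small set of entries

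The entries of $Z$ sum to zero. Even so, a centered triple of small norm can make $Z$ equal to one on any prescribed set of $gr/16$ entries.

**Lemma 4 (Centered interpolation).** *For every $S\subseteq[r]^2$ with $|S|\le gr/16$, there is a centered triple with $Z(\xi,\eta,W)=1$ on $S$, $\|\xi\|^2=\|\eta\|^2=g$, and $\|W\|_F^2\le288gr$.*

*Proof.* At most $g/2$ rows contain more than $r/8$ entries of $S$. Enlarge them to a set $H$ of exactly $g/2$ rows, and choose $g/2$ columns $H'$ in the same way. Since $H$ meets at most half of the groups, some zero-sum $\xi\in\{\pm1\}^g$ equals $1$ on every group meeting $H$. Choose $\eta$ likewise for $H'$.

Let $S'=S\cup(H\times[r])\cup([r]\times H')$, and define

$$
W^0_{ij}=\big(1-(\Gamma\xi)_i-(\Gamma\eta)_j\big)\,\mathbb I[(i,j)\in S'].
$$

Since $|S'|\le2gr$, we have $\|W^0\|_F^2\le18gr$. Let $\rho_i$ and $\gamma_j$ be the row and column sums of $W^0$. For $i\in H$, we have $\rho_i=-\mathbf 1^\top\Gamma\eta=0$. Similarly, $\gamma_j=0$ for $j\in H'$. It remains to cancel the other sums using the free entries $F=[r]^2\setminus S'$.

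For vectors $x=(x_i)_{i\notin H}$ and $y=(y_j)_{j\notin H'}$, let $\Lambda(x,y)=\sum_{i\notin H}\rho_ix_i+\sum_{j\notin H'}\gamma_jy_j$. We claim that

$$
\Lambda(x,y)^2\le8\|W^0\|_F^2\sum_{(i,j)\in F}(x_i+y_j)^2.\tag{4}
$$

Because $\sum_{i\notin H}\rho_i=\sum_{j\notin H'}\gamma_j$, both sides are unchanged when a constant is added to $x$ and subtracted from $y$. We may therefore assume $\sum x_i=\sum y_j$. Every remaining row and column contains at most $r/8$ entries of $S$, so

$$
\sum_F(x_i+y_j)^2\ge\Big(r-\frac g2-\frac r4\Big)(\|x\|^2+\|y\|^2)+2\Big(\sum x_i\Big)^2\ge\frac r4(\|x\|^2+\|y\|^2).
$$

Cauchy–Schwarz gives $\Lambda^2\le2r\|W^0\|_F^2(\|x\|^2+\|y\|^2)$, and (4) follows.

By (4), the map $(x_i+y_j)_{(i,j)\in F}\mapsto\Lambda(x,y)$ is a well-defined linear functional of norm at most $\sqrt8\|W^0\|_F$. Represent it by a matrix $W^1$ that is supported on $F$ and has at most that Frobenius norm. Testing on coordinate vectors shows that $W^1$ has the same row and column sums as $W^0$. Thus $W=W^0-W^1$ has zero row and column sums, agrees with $W^0$ on $S$, and satisfies $\|W\|_F^2\le16\|W^0\|_F^2\le288gr$. ∎

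### E.3 Concluding the proof of Thm. 3

Let $G_1,G_2\in\mathbb R^g$ and $G\in\mathbb R^{r\times r}$ have independent standard Gaussian entries. Draw the centered triple

$$
\xi=\sigma_1\Pi_gG_1,\qquad\eta=\sigma_1\Pi_gG_2,\qquad W=\sigma_2\Pi_rG\Pi_r,\qquad\sigma_1^2=\frac{\delta^2\tau}{3g},\quad\sigma_2^2=\frac{\delta^2}{36r}.
$$

We compare $\theta_0=\delta\tau$ with $\theta_1=(2+\delta)\tau$. Let $\mathcal V$ be the event that $\|\xi\|^2,\|\eta\|^2\le\delta\tau$ and $\|W\|_{\rm op}\le1$. Since $\mathbb E\|G\|_{\rm op}\le2\sqrt r$ (Vershynin, 2012, Thm. 5.32), three applications of Markov's inequality give $\Pr[\mathcal V^c]\le\delta$. On $\mathcal V$, Lem. 3 shows that both kernels are valid. Their MMDs are at most $\sqrt\delta\,\varepsilon$ and at least $\varepsilon$, respectively.

Run the procedure on $\mathbf k_{\theta_0}$ and on $\mathbf k_{\theta_1}$, whether or not $\mathcal V$ holds. Condition on the samples and the seed, which are independent of $Z$. The within-sample matrices depend on neither $Z$ nor $\theta$. Up to a fixed affine map, the cross evaluations are entries of $Z\pm\tau\mathbf 1\mathbf 1^\top$. After removing repeats and padding, the procedure reads exactly $T\le gr/16$ distinct entries.

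Fix such a set $S$ and write $Z_S=A\omega$, where $A$ is linear and $\omega=(G_1,G_2,G)$. By Lem. 4, $\mathbf 1=A\omega_0$ for some $\omega_0$ with

$$
\tau^2\|\omega_0\|^2\le\tau^2\Big(\frac{2g}{\sigma_1^2}+\frac{288gr}{\sigma_2^2}\Big)=\frac{6q^4\tau+10368(q^4\tau)^2}{\delta^2}\le\delta.
$$

On the range of $A$, the density $f_S(z)$ is proportional to $e^{-\|A^+z\|^2/2}$, where $A^+$ is the pseudoinverse. Since $\|A^+\mathbf 1\|\le\|\omega_0\|$,

$$
\sqrt{f_S(z+\tau\mathbf 1)f_S(z-\tau\mathbf 1)}=e^{-\tau^2\|A^+\mathbf 1\|^2/2}f_S(z)\ge(1-\delta)f_S(z).
$$

Lem. 2, with $\mathcal E$ the sure event, bounds the total variation between the two runs by $\sqrt{2\delta}$.

The rejection probability is at most $\alpha+\delta$ under $\theta_0$, and so at most $\alpha+\delta+\sqrt{2\delta}$ under $\theta_1$. Conditioning on $\mathcal V$ adds at most $\delta$. Some valid kernel $\mathbf k_{\theta_1}$ therefore has rejection probability at most $\alpha+2\delta+\sqrt{2\delta}\le\alpha+4\sqrt\delta$. ∎

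## F Proof of Cor. 2: Minimax MMD estimation

**Upper bound.** Use $m=\lfloor n\rfloor_2$ points of each sample and put $T'=T\wedge m^{5/4}$. Apply Lem. 1 with $a=\lfloor T'^{2/5}\rfloor_2$ and $b=\lfloor T'^{3/5}\rfloor_2$. Then $ab\le T$, and the error is $O(m^{-1/2}+T'^{-2/5})=O(n^{-1/2}+T^{-2/5})$.

**Lower bound.** Take $\delta=1/100$ and $\varepsilon$ as in Thm. 3. Suppose an estimator has worst-case root-mean-squared error at most $\varepsilon/10$, and reject when it exceeds $\varepsilon/2$. By Markov's inequality, this test rejects with probability at most $1/16$ when the MMD is at most $\varepsilon/10$. It rejects with probability at least $15/16$ when the MMD is at least $\varepsilon$. This contradicts Thm. 3, so the minimax error is $\Omega(T^{-2/5})$. The same argument, applied to the pair in App. D.1 with $\gamma$ in place of $\varepsilon$, gives $\Omega(n^{-1/2})$. ∎
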